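# Inference for multiple treatment effects: how much variance inflation is unavoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for every covariate protects treatment effect estimates from omitted variable bias, but it inflates their variance. We determine how much of this inflation must be paid when the confounders are unknown. The setting is a Gaussian linear model with $T$ treatments, $J$ covariates and $n\ge T+J$ observations, with no lower bound on the non-zero effects. The answer is given by a confounding coefficient $\kappa$. For every design, the minimax fraction of the inflation lies between $c\kappa$ and $C\kappa\log(e/\kappa)$, where $c$ and $C$ depend only on the conditioning of the design. As $T$ grows, we obtain a necessary and sufficient condition, design by design, for matching the least-squares oracle uniformly over sparse models. When the covariates are equally associated with the treatments, it is that $o(\sqrt{JT})$ of them be active. We also find the exact minimax constant for the worst balanced design. The adaptive upper bounds come from a new polynomial-time estimator that learns the direction of the omitted variable bias as it runs. In some designs it removes asymptotically all of the inflation, whereas rules that treat the covariates symmetrically remove none.

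## 1 Introduction

We study the estimation of several treatment effects from observational data when many covariates are available for adjustment. The outcome follows
$$
y=D\alpha+X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}
$$
where the fixed matrices $D$ and $X$ hold $T$ treatments and $J$ covariates, and the target is $\alpha$. A covariate associated with the treatments is a *confounder* if $\beta_j\ne0$ and an *instrument* otherwise. Omitting confounders causes bias, and including instruments inflates the variance.

Double selection (Belloni et al., 2014) and Bayesian adjustment for confounding (Wang et al., 2012; Wilson et al., 2018) accept the inflation in order to avoid the bias. Papaspiliopoulos, Rossell and Torrens-Dinarès (2021) argued that the compromise should be learned from the data. Their confounder importance learning (CIL) tunes prior inclusion probabilities to a confounding coefficient. In their simulations it tracks the oracle that runs least squares on the truly active covariates. Their theory has a fixed dimension and a beta-min condition, under which the active covariates are eventually identified. It leaves open what any method can achieve when some confounders are too weak to detect.

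In fixed dimension, the oracle cannot be matched uniformly (Leeb and Pötscher, 2008), and for a single effect a gain at the restricted model has a cost elsewhere (Bickel, 1984). For one treatment and many covariates, van de Geer (2019) exhibited designs where part of the inflation can be avoided, and Armstrong et al. (2020) solved the trade-off under convex restrictions on $\beta$. The one-treatment problem is closely related to inference on a linear functional of a sparse vector (Collier et al., 2017; Xie and Huang, 2026) and on a location under sparse shifts (Kotekal and Gao, 2024).

For many treatments, Green and Strawderman (1991) shrink an unbiased estimator towards one given biased estimator, and Mitra and Zhang (2016) debias groups of coefficients at the fully adjusted variance. Kramer et al. (2026) exploit sparsity of the effects themselves. The general tool for comparison with the oracle is penalized model selection (Foster and George, 1994; Birgé and Massart, 2001). With $s$ active covariates, its guarantees remove the inflation when $s\log(eJ/s)=o(T)$.

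Our main contribution is to show that a version of the CIL confounding coefficient determines the attainable risk, for any number of treatments. Give each covariate a measure $f_j\in[0,1]$ of its association with the treatments. In a well-conditioned design, the excess risks over knowing $\beta$ have the following orders:

- full adjustment pays $\sum_j f_j^2$;
- the oracle pays $\sum_{\beta_j\neq0}f_j^2$;
- the minimax price without the oracle's knowledge is $\sum_{\beta_j\ne0}f_j$, capped at that of full adjustment.

The last statement holds up to a logarithm that does not involve $n$, $T$ or $J$ (Theorems 4.1 and 4.2). It leads to an exact criterion for oracle performance (Theorem 4.3).

Mathematically, the problem is to estimate an arbitrary linear image $B\beta$ of a sparse normal mean. The sharp results we know of concern $B=I$ (Donoho et al., 1992), a single row, or sums of the columns of a column-sparse matrix (Collier and Dalalyan, 2019). For general $B$, many undetectable coefficients can align and produce a large bias in an unknown direction. Our estimator tracks that direction.

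Section 2 sets up the problem and Section 3 describes the estimator. Section 4 states the general theorems, and Section 5 gives sharper results for particular designs. The proofs are in the supplementary material.

## 2 Framework

### 2.1 Model

Assume that $(D,X)$ has full column rank. Write $D^+=(D^\top D)^{-1}D^\top$ and
$$
B=D^+X,\qquad \tilde X=X-DB,\qquad \Gamma=(\tilde X^\top\tilde X)^{-1},\qquad z=\Gamma\tilde X^\top y .
$$
Here $z$ is the least-squares estimate of $\beta$. The statistics
$$
D^+y\sim N\big(\alpha+B\beta,(D^\top D)^{-1}\big),\qquad z\sim N(\beta,\Gamma)
$$
are independent and jointly sufficient.

If $\beta$ were known, the minimax mean squared error would be $\operatorname{tr}(D^\top D)^{-1}$. We therefore define the *excess risk*
$$
\mathcal E(\hat\alpha)=E\|\hat\alpha-\alpha\|^2-\operatorname{tr}(D^\top D)^{-1}.
$$
For any $\hat\beta$ computed from $z$ and independent randomization,
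$$
\hat\alpha=D^+(y-X\hat\beta)\quad\text{has}\quad \mathcal E(\hat\alpha)=E\|B(\hat\beta-\beta)\|^2.\tag{2.1}
$$
Full adjustment takes $\hat\beta=z$. Its excess risk is the *total variance inflation* $\Delta=\operatorname{tr}(B\Gamma B^\top)$, which we assume is positive. Thus $\mathcal E/\Delta$ is the fraction of the inflation that an estimator pays.

This fraction is unchanged if we rescale the covariates, or rescale all treatments by a common factor. We choose units in which the operator norms are $\|\Gamma\|=\|B\|=1$. With $B_j$ the $j$th column of $B$, let
$$
f_j=\|B_j\|,\qquad \sigma_j=\Gamma_{jj}^{1/2},\qquad F=\sum_j f_j^2,\qquad K=\|\Gamma^{-1}\|,\qquad \rho=F/T .
$$
Then $f_j,\sigma_j\le1$, $1\le F\le T$ and $F/K\le\Delta\le F$.

The number $K$ is the condition number of the covariates after regressing out the treatments. It can equal one with arbitrarily large variance inflation factors. The number $\rho$ measures how evenly the inflation is spread across treatments. If the treatments are standardized so that $B\Gamma B^\top\propto I_T$, then $\rho\ge1/K$. Throughout, $c$ and $C$ denote positive universal constants.

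### 2.2 Confounding coefficient

Let $\gamma_j=1(\beta_j\ne0)$ and $|\gamma|_0=\sum_j\gamma_j$.

**Definition 2.1.** The *importance* of covariate $j$ is $c_j=f_j\max(f_j,\sigma_j)$. The *confounding coefficient* is
$$
\kappa(\gamma)=\frac1F\sum_{j=1}^J c_j\gamma_j .
$$
The *confounding capacity* of the design at sparsity $s$ is
$$
\Lambda(s)=\frac1F\max\Big\{\sum_j f_j\pi_j:\ 0\le\pi_j\le f_j,\ \sum_j\pi_j\le s\Big\}\in[0,1].
$$

We have $f_j/\sqrt K\le c_j\le f_j$, and $c_j=f_j$ when $\Gamma=I$. As in CIL, $\kappa$ is an inner product between inclusion indicators and treatment–covariate associations. It differs in being uncentred and pooled across treatments. Also, its features come from regressing the covariates on the treatments, as in Wilson et al. (2018).

The capacity does not involve the outcome. It is computed by setting $\pi_j=f_j$ in decreasing order of $f_j$ until the budget $s$ is used up.

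## 3 Computational methodology

We use the standard device of splitting a Gaussian observation (Nemirovski, 2000). Given positive weights $a_i$ summing to one, draw independent $g_i\sim N(0,a_i\Gamma)$. The pieces $a_iz+g_i-a_i\sum_l g_l$ sum to $z$. A covariance calculation shows that they are independent, with laws $N(a_i\beta,a_i\Gamma)$.

### 3.1 Sequential importance learning

**Algorithm 1.** The inputs are independent $z^{\mathrm s},z^{\mathrm l}\sim N(\beta,\Gamma)$, a threshold $\lambda\ge1$, and a set $H$ of covariates that are always included.

1. Set $G=H\cup\{j:|z_j^{\mathrm s}|>2\lambda\sigma_j\}$.
2. Split $z^{\mathrm l}$ into $J$ pieces $z^{(1)},\dots,z^{(J)}$ with equal weights, and set $r_0=0\in\mathbb R^T$.
3. For $i=1,\dots,J$, set
$$
A_i=G\cup\{j:|B_j^\top r_{i-1}|>2\lambda f_j\},\qquad r_i=r_{i-1}+\sum_{j\notin A_i}B_jz^{(i)}_j .
$$
4. Return $\hat\beta_j=\sum_i z_j^{(i)}1(j\in A_i)$.

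The vector $r_i$ is the running discrepancy between partial and full adjustment. It is a noisy measurement of the omitted variable bias accumulated so far. A covariate is adjusted for if it visibly affects the outcome, or if its association with the treatments points along that bias. Since $A_i$ is chosen before piece $i$ is read, the selection cannot fit the noise in that piece.

Controlling a vector sum through its inner product with the next increment is the idea behind the approachability theorem of Blackwell (1956). Step 3 also resembles the discrepancy walk of Lovett and Meka (2015). Predictable weights were used for debiasing by Deshpande et al. (2018).

**Proposition 3.1.** *Let $\mathcal K=\sum_{j\notin H}c_j\min(1,|\beta_j|/\sigma_j)$. For every $\beta$, Algorithm 1 satisfies*
$$
E\|B(\hat\beta-\beta)\|^2\le110\lambda^2\mathcal K+6Fe^{-\lambda^2/2}+2\sum_{j\in H}f_j^2 .
$$

Note that $\mathcal K\le F\kappa(\gamma)$, and that small coefficients count only in proportion to their size. The threshold need not grow with $J$.

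### 3.2 Learning the amount of adjustment

Fix $\delta\in(0,1/2]$. Split $z$ with weights $\delta/2,\delta/2,1-\delta$, and divide each piece by its weight. This gives independent vectors
$$
z^{\mathrm s},z^{\mathrm l}\sim N(\beta,\nu^2\Gamma),\qquad z^{\mathrm v}\sim N\big(\beta,\Gamma/(1-\delta)\big),\qquad \nu^2=2/\delta .
$$
Order the covariates so that $f_1\ge\dots\ge f_J$. For $k=1,\dots,k^*=\lceil\log_2F\rceil+1$, let $p_k=2^{-k}F$. Let $H_k$ be the longest initial segment with $\sum_{j\in H_k}f_j^2\le p_k$.

Let $\hat\beta^{[k]}$ be $\nu$ times the output of Algorithm 1 for the inputs $z^{\mathrm s}/\nu$, $z^{\mathrm l}/\nu$, $\lambda^2=2k\log2$ and $H_k$. Choose $\hat k$ to minimize
$$
\mathrm{crit}_k=\|B(z^{\mathrm v}-\hat\beta^{[k]})\|^2+p_k .
$$
Set $\hat\beta=\hat\beta^{[\hat k]}$ if $\mathrm{crit}_{\hat k}\le2\Delta/(1-\delta)$, and $\hat\beta=z^{\mathrm v}$ otherwise. The resulting estimator (2.1) is denoted $\hat\alpha^{\rm SIL}$.

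Beyond least squares, it takes $O(J^3+J^2T\log 2T)$ operations. Averaging it over the auxiliary noise can only reduce its risk.

## 4 Risk analysis

Let $\psi(x)=x\log(e/x)$ on $[0,1]$, with $\psi(0)=0$.

**Theorem 4.1.** *For every design and every $(\alpha,\beta)$, with $x=\min\{\kappa(\gamma),\Lambda(|\gamma|_0)\}$,*
$$
\mathcal E(\hat\alpha^{\rm SIL})\le\min\Big\{\frac C\delta F\psi(x),\ (1+10\delta)\Delta\Big\}+\frac C{\delta^2}.
$$

When $K$ and $1/\rho$ are bounded, $\Delta$ has order $T$, so the last term is negligible for large $T$. A single estimator then pays a vanishing fraction of the inflation under low confounding. It is also never appreciably worse than full adjustment, even if $\beta$ is dense.

Next we show that $\kappa$ is the right measure. Suppose that only the expected amount of confounding is known. Define the minimax fraction
$$
\mathcal R(\kappa_0)=\frac1\Delta\,\inf_{\hat\alpha}\ \sup_{\Pi:\,E_\Pi\kappa(\gamma)\le\kappa_0}\int\mathcal E(\hat\alpha)\,d\Pi ,
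$$
where $\hat\alpha$ ranges over all estimators and $\Pi$ over priors on $(\alpha,\beta)$.

**Theorem 4.2.** *For every design and every $\kappa_0\in(0,1]$,*
$$
\frac{\rho}{1920K}\,\kappa_0\ \le\ \mathcal R(\kappa_0)\ \le\ 450K\,\kappa_0\log(e/\kappa_0).
$$

The lower bound holds for each individual design and for all $T\ge1$. Section 5.1 shows that the logarithm cannot be removed from the upper bound.

We now turn to the oracle $\hat\alpha^{\rm or}$, which runs least squares on $D$ and the active covariates. Every principal submatrix of $\tilde X^\top\tilde X$ has its spectrum in $[1,K]$, so
$$
K^{-1}\sum_j\gamma_jf_j^2\le\mathcal E(\hat\alpha^{\rm or})\le\sum_j\gamma_jf_j^2.\tag{4.1}
$$
Define the minimax regret
$$
\mathcal O(s)=\frac1\Delta\,\inf_{\hat\alpha}\ \sup_{\alpha,\ |\gamma|_0\le s}\big\{\mathcal E(\hat\alpha)-\mathcal E(\hat\alpha^{\rm or})\big\}.
$$

**Theorem 4.3.** *Consider any sequence of designs and sparsities $s$ with $T\to\infty$ and with $K$ and $1/\rho$ bounded. Then*
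$$
\mathcal O(s)\to0\quad\text{if and only if}\quad\Lambda(s)\to0 .
$$
*In that case $\mathcal E(\hat\alpha^{\rm SIL})/\Delta\to0$ uniformly over $|\gamma|_0\le s$, for any fixed $\delta$ and without knowledge of $s$.*

Since $\Lambda(s)\le s/F$, the condition $s=o(T)$ is sufficient for all such designs, however large $J$ is. If $m$ covariates share the association with the treatments equally, then $\Lambda(s)=\min\{1,s/\sqrt{mF}\}$. The exact threshold is then
$$
s=o\big(\sqrt{mT}\big).
$$
Formally setting $T=1$ gives the square-root threshold of Collier et al. (2017), and $m=T$ gives the threshold for sparse normal means.

There is also a consequence for intervals. Suppose that $\Lambda(s)\to0$ and that the diagonal of $(D^\top D)^{-1}$ is bounded below, so that the variance inflation factors are bounded. We have $\hat\alpha^{\rm SIL}-\alpha=D^+\varepsilon-B(\hat\beta-\beta)$, and the second term has mean squared norm $o(T)$. By Markov's inequality, normal intervals centred at $\hat\alpha^{\rm SIL}$ with the *unadjusted* standard errors have asymptotically nominal coverage for all but $o(T)$ treatments.

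We briefly describe the lower-bound construction. It uses a prior with independent inclusion indicators whose probabilities increase with $f_j$, as in CIL. The signs of the coefficients, however, are dependent: they align with a hidden direction in treatment space. The data carry little Fisher information about this direction, and the resulting bias cannot be removed.

## 5 Results for particular designs

### 5.1 Severe inflation and the exact constant

Call a design *balanced with inflation factor $V>1$* if, before the change of units in Section 2.1,
$$
D^\top D=I_T,\qquad X^\top X=I_J,\qquad D^\top XX^\top D=(1-1/V)I_T .
$$
The covariates are orthonormal, and every treatment has $R^2=1-1/V$ on them. Let $w_j=\sqrt V D^\top X_j$ collect the standardized coefficients of covariate $j$ in the treatment regressions.

In the original units, $\Gamma=I+VB^\top B$ and $\|\Gamma\|=V$. After the change of units we obtain $F=\Delta=T$, $K\le V$ and
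$$
c_j=\frac{\|w_j\|(1+\|w_j\|^2)^{1/2}}{\{V(V-1)\}^{1/2}}.\tag{5.1}
$$
The importance is now a function of the features used by CIL.

**Theorem 5.1.**

*(a) For every balanced design and every $\kappa_0\in(0,1]$,*
$$
\frac{c\,\kappa_0}{\log^{5/2}(eV)}\le\mathcal R(\kappa_0)\le450\,\kappa_0\log(e/\kappa_0).
$$

*(b) Let $M(\epsilon)$ be the largest Bayes risk for estimating $\theta$ from one $N(\theta,1)$ observation, over priors with $P(\theta\ne0)\le\epsilon$. Define $\mathcal R_0(s)$ like $\mathcal R$, with the constraint $E_\Pi|\gamma|_0\le s$. For $0<s\le T\le J$, the maximum of $\mathcal R_0(s)$ over balanced designs with given $(T,J,V)$ is exactly $M(s/T)$. It is attained when $D^\top X\propto[I_T,0]$.*

Part (a) shows that the characterization persists under severe inflation. By part (b), the best inflation factor that can be guaranteed across balanced designs is
$$
1+(V-1)\,M(s/T),
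$$
in finite samples and for every $J$. It is known that $M(\epsilon)\sim2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ (Donoho et al., 1992; Johnstone, 2019, Chapter 8). The extremal design has $\mathcal R(\kappa_0)=M(\kappa_0)$, so the logarithm in Theorem 4.2 is needed.

### 5.2 Learning inclusion probabilities is not enough

Let $T$ be a power of two and $J=mT$. Take $D^\top D\propto I_T$ and $\Gamma=I_J$, and let $\sqrt J B$ consist of $m$ copies of a $T\times T$ Hadamard matrix. Then $F=\Delta=T$ and $f_j=m^{-1/2}$.

Call a rule $\hat\beta(z)$ *symmetric* if it commutes with permutations and sign changes of the coordinates. In this design, the LASSO with unpenalized treatments is symmetric. So are the posterior means of standard Bayesian model averaging and of CIL with least-squares features, under a flat prior on $\alpha$. Indeed, the treatment regression coefficients are proportional to $B^\top$ and all have the same absolute value. CIL therefore learns one common inclusion probability.

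**Proposition 5.2.** *Let $T\to\infty$, $m/T\to\infty$ and $m/T^2\to0$. There are vectors $\beta$ with $\kappa(\gamma)\to0$ at which every symmetric rule has $\mathcal E\ge(1-o(1))\Delta$.*

At the same vectors, $\mathcal E(\hat\alpha^{\rm SIL})=o(\Delta)$ by Theorem 4.1.

## 6 Discussion

The results support the premise of CIL: an inner product between inclusion indicators and treatment associations governs the trade-off, and with many treatments one can adapt to it. They also identify a missing ingredient. Omitted variable bias depends on how the signs of the confounders align, and independent symmetric priors do not model this alignment.

We took the error variance as known. Suppose that it is estimated from the full-model residuals, with $J=O(n-T-J)$ and $n-T-J\to\infty$. Given the estimate, the $\chi^2$ divergence between the true and assumed laws of $z$ is bounded in probability. Hence $\|B(\hat\beta-\beta)\|^2=o_P(\Delta)$ continues to hold when $\Lambda(s)\to0$ in Theorem 4.3.

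We have not treated non-Gaussian outcomes or $J>n-T$. The constants in Theorem 4.1 are not optimized, and we make no claim about numerical performance with few treatments.

## Supplementary material

### S1 Proof of Proposition 3.1

Write $z^{(i)}=\beta/J+\xi^{(i)}$ and $r_i=h_i+e_i$, where
$$
h_i=\frac1J\sum_{l\le i}\sum_{j\notin A_l}B_j\beta_j,\qquad e_i=\sum_{l\le i}\sum_{j\notin A_l}B_j\xi^{(l)}_j .
$$
Then
$$
B(\hat\beta-\beta)=-h_J+\sum_{i=1}^J\sum_{j\in A_i}B_j\xi_j^{(i)}.\tag{S1}
$$

The set $A_i$ is determined by $z^{\mathrm s}$ and the first $i-1$ pieces. Fix a unit vector $u$. Given $z^{\mathrm s}$, the process $u^\top e_i$ is a martingale with conditionally Gaussian increments of variance at most $\|\Gamma\|\|B^\top u\|^2/J\le1/J$. The second-moment and exponential martingale bounds give
$$
E\big(|B_j^\top e_i|\,\big|\,z^{\mathrm s}\big)\le f_j,\qquad P(|B_j^\top e_i|>\lambda f_j)\le2e^{-\lambda^2/2}.\tag{S2}
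$$

*The bias term.* Let $Q=\sum_{j\notin G}f_j|\beta_j|$, a function of $z^{\mathrm s}$. For $j\notin H$,
$$
|\beta_j|1(j\notin G)\le\min\{|\beta_j|,\ 2\lambda\sigma_j+|z_j^{\mathrm s}-\beta_j|\}.
$$
The right side has $L_2$ norm at most $3\lambda\min(\sigma_j,|\beta_j|)$. By Minkowski's inequality, $(EQ^2)^{1/2}\le3\lambda\mathcal K$.

If $j\notin A_i$, then $j\notin G$ and $|B_j^\top h_{i-1}|\le2\lambda f_j+|B_j^\top e_{i-1}|$. Expanding the square,
$$
\|h_i\|^2\le\|h_{i-1}\|^2+\frac2J\sum_{j\notin G}|\beta_j|\big(2\lambda f_j+|B_j^\top e_{i-1}|\big)+\frac{Q^2}{J^2}.
$$
Sum over the steps and use (S2), $\lambda\ge1$ and $\mathcal K\le J$. For every $i\le J$,
$$
E\|h_i\|^2\le6\lambda EQ+EQ^2/J\le27\lambda^2\mathcal K.\tag{S3}
$$

*The noise term.* The last sum in (S1) is a martingale. Since $\|\Gamma\|=1$, its mean squared norm is at most $J^{-1}\sum_i\sum_jf_j^2P(j\in A_i)$.

For $j\notin H$ we have $P(j\in G)\le e^{-\lambda^2/2}+1(|\beta_j|>\sigma_j)$. As $f_j^2\le c_j$,
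$$
\sum_jf_j^2P(j\in G)\le\sum_{j\in H}f_j^2+Fe^{-\lambda^2/2}+\mathcal K .
$$
If $j\in A_i\setminus G$, then $|B_j^\top e_{i-1}|$ or $|B_j^\top h_{i-1}|$ exceeds $\lambda f_j$. By (S2), Markov's inequality and (S3),
$$
\sum_jf_j^2P(j\in A_i\setminus G)\le2Fe^{-\lambda^2/2}+\lambda^{-2}E\|B^\top h_{i-1}\|^2\le2Fe^{-\lambda^2/2}+27\mathcal K .
$$
Applying $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ to (S1) gives the result. ∎

### S2 Proof of Theorem 4.1

Let $L_k=\|B(\hat\beta^{[k]}-\beta)\|^2$, $L=\|B(\hat\beta-\beta)\|^2$ and $\mathcal K_k=\sum_{j\notin H_k}c_j\gamma_j$. Proposition 3.1 gives
$$
EL_k\le C\delta^{-1}(k\mathcal K_k+p_k).\tag{S4}
$$

*The selection step.* Put $\zeta=B(z^{\mathrm v}-\beta)$. Its covariance is at most $2I$ and has trace $\Delta'=\Delta/(1-\delta)$. We can write
$$
\mathrm{crit}_k=\|\zeta\|^2+L_k-2g_k\sqrt{L_k}+p_k,
$$
where, given the candidates, $g_k$ is a centred normal variable with variance at most 2. Define
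$$
U=\max_k(g_k^2/\delta-p_k)_+,\qquad W=(\|\zeta\|^2-\tfrac32\Delta')_+,\qquad N_k=2L_k+g_k^2+p_k .
$$
Then
$$
(1-\delta)L_k-U\le\mathrm{crit}_k-\|\zeta\|^2\le N_k .
$$

Since $p_{k^*}>1/4$ and the $p_k$ are geometric, $EU\le\sum_k(4/\delta)e^{-\delta p_k/4}\le C/\delta^2$. Also $W\le3(\|\zeta\|-E\|\zeta\|)^2$, so $EW\le6$ by the Gaussian Poincaré inequality.

If a candidate is accepted, then $(1-\delta)L\le N_k+U$ for every $k$, and $(1-\delta)L\le2\Delta'-\|\zeta\|^2+U$. Otherwise $L=\|\zeta\|^2$, and $2\Delta'<\|\zeta\|^2+N_k$ for every $k$. The latter implies $\Delta'<2(W+N_k)$, and hence $L\le3N_k+4W$. In both cases,
$$
L\le3N_k+2U+4W,\qquad (1-\delta)L\le\Delta'+\big|\|\zeta\|^2-\Delta'\big|+U.\tag{S5}
$$

We have $E\big|\|\zeta\|^2-\Delta'\big|\le2\sqrt{\Delta'}\le\delta\Delta'+1/\delta$ and $(1+\delta)/(1-\delta)^2\le1+10\delta$. The second inequality in (S5) therefore gives
$$
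EL\le(1+10\delta)\Delta+C/\delta^2 .
$$
Because $\Delta\le F$, this also proves the other bound of the theorem when $x\ge1/2$.

*The choice of $k$.* For $x<1/2$, let $k$ be the largest integer in $[1,k^*]$ with $2^{-k}>x$. Then $kx\le C\psi(x)$ and $p_k\le\max(2xF,1/2)$. By (S4) and the first inequality in (S5), it suffices to show that $\mathcal K_k\le xF$.

This is immediate if $x=\kappa(\gamma)$. Suppose instead that $x=\Lambda(s)$ with $s=|\gamma|_0$, and let $j_0$ be the first index outside $H_k$. Then $\sum_{j\le j_0}f_j^2>p_k>F\Lambda(s)$. So the vector $\pi_j=f_j1(j\le j_0)$ is infeasible in Definition 2.1, that is, its sum exceeds $s$. Scaling it down to have sum $s$ makes it feasible, and shows that $F\Lambda(s)\ge sf_{j_0}\ge\mathcal K_k$. ∎

### S3 Auxiliary results for the lower bounds

For a prior $\Pi$ on $\beta$, let $r(\Pi)$ be the Bayes risk for estimating $B\beta$ from $z$. It is concave in $\Pi$. It cannot increase if $\Gamma$ is replaced by $I/K$, because the original observation can be recovered in law by adding independent noise.

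**Lemma S1.** *For every $\Pi$ and $\epsilon>0$, there is a prior on $(\alpha,\beta)$ with $\beta$-marginal $\Pi$ under which every estimator has integrated excess risk at least $r(\Pi)-\epsilon$.*

*Proof.* Let $\vartheta=\alpha+B\beta\sim N(0,\tau^2I)$ be independent of $\beta$. Then $\vartheta$ and $\beta$ are independent a posteriori. The Bayes risk for $\alpha=\vartheta-B\beta$ is $\operatorname{tr}(D^\top D+\tau^{-2}I)^{-1}+r(\Pi)$. Take $\tau$ large. ∎

**Lemma S2.** *Let $0\le\pi_j\le f_j/8$. There is a prior $\Pi$ under which the $\gamma_j$ are independent Bernoulli$(\pi_j)$ and*
$$
r(\Pi)\ge\frac{(\sum_jf_j\pi_j)^2}{30KT}.
$$

*Proof.* Replace $\Gamma$ by $I/K$ and rescale, so that it suffices to treat $\Gamma=I$ and $K=1$. Discard the covariates with $f_j=0$, and put $v_j=B_j/f_j$.

Draw $g\sim N(0,I_T)$ and set $u_j=\pi_j\sin(v_j^\top g)$. Given $g$, draw the $\beta_j\in\{-1,0,1\}$ independently, with
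$$
P(\beta_j=\pm1\mid g)=(\pi_j\pm u_j)/2 .
$$
The indicators $\gamma_j$ have the required law.

We use the score argument behind the van Trees inequality (Gill and Levit, 1995). Let $\varphi$ be the standard normal density. Let $q_j\ge\frac78\varphi$ be the density of $z_j$ given $g$. Its score with respect to $u_j$ is
$$
s_j=\frac{\varphi(z_j-1)-\varphi(z_j+1)}{2q_j(z_j)},\qquad E(s_j\mid g)=0,\qquad E(s_j^2\mid g)\le\tfrac87\sinh1<1.35 .
$$
The gradient in $g$ of the log joint density of $(z,g)$ is
$$
S=-g+\sum_js_j\pi_j\cos(v_j^\top g)v_j .
$$
Integrating over $g$ shows that $E(S\mid z)=0$. Conditional independence gives $E\|S\|^2\le T+1.35\sum_j\pi_j^2\le1.03T$.

For $Z\sim N(0,1)$ we have $E(Z\sin Z)=e^{-1/2}$. Also $E(\beta_is_j\mid g)=0$ for $i\ne j$. Therefore
$$
E\langle B\beta,S\rangle=\sum_jf_j\pi_j\Big[-e^{-1/2}+E\{\beta_js_j\cos(v_j^\top g)\}\Big].
$$
The last expectation is at most $(1.35\pi_j)^{1/2}<0.411$ in absolute value. Thus any estimator $\hat\theta(z)$ with finite risk satisfies
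$$
E\langle\hat\theta-B\beta,S\rangle\ge0.195\sum_jf_j\pi_j .
$$
The Cauchy–Schwarz inequality completes the proof, since $0.195^2/1.03>1/30$. ∎

### S4 Proof of Theorem 4.2

For the upper bound, split $z$ into two independent $N(\beta,2\Gamma)$ vectors. Apply Algorithm 1, rescaled by $\sqrt2$, with $H=\emptyset$ and $\lambda^2=2\log(e/\kappa_0)$. Proposition 3.1 gives
$$
\mathcal E\le440F\kappa(\gamma)\log(e/\kappa_0)+12F\kappa_0/e .
$$
Integrating over the prior,
$$
\mathcal R(\kappa_0)\le450(F/\Delta)\psi(\kappa_0)\le450K\psi(\kappa_0).\tag{S6}
$$

For the lower bound, take $\pi_j=f_j/8$ in Lemma S2. This prior has $E\kappa(\gamma)\le1/8$ and $r(\Pi)\ge F^2/(1920KT)$. Use it with probability $\kappa_0$, and set $\beta=0$ otherwise. The result follows from concavity, Lemma S1 and $\Delta\le F$. ∎

### S5 Proof of Theorem 4.3

We have $\mathcal O(s)\ge0$ by Lemma S1 with $\beta=0$. Since $\Delta\ge\rho T/K\to\infty$, sufficiency and the last assertion follow from Theorem 4.1.

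For necessity, pass to a subsequence on which $\Lambda(s)\ge\ell>0$, $K\le K_0$ and $\rho\ge\rho_0>0$. Then $s\ge\ell F\to\infty$. Let $\pi^*$ attain the maximum defining $\Lambda(s)$, and put $\tau=\ell\rho_0/(960K_0)$. We construct a prior with independent indicators such that
$$
E|\gamma|_0\le s/8,\qquad r(\Pi)-E\sum_j\gamma_jf_j^2\ge c_0F,\tag{S7}
$$
where $c_0>0$ depends only on $(\ell,K_0,\rho_0)$.

*Case 1: $\sum_{f_j\le\tau}f_j\pi_j^*\ge\ell F/2$.* Apply Lemma S2 with $\pi_j=\pi_j^*1(f_j\le\tau)/8$, and write $b=\sum_jf_j\pi_j\ge\ell F/16$. The difference in (S7) is at least
$$
b\{b/(30KT)-\tau\}\ge b\tau .
$$

*Case 2: otherwise.* The set $\mathcal J=\{j:f_j>\tau\}$ satisfies $\sum_{\mathcal J}f_j^2\ge\ell F/2$ and $|\mathcal J|\le F/\tau^2$. Let $\beta_j=2\gamma_j$, with independent Bernoulli$(\pi)$ indicators on $\mathcal J$ and $\gamma_j=0$ elsewhere.

With noise covariance $I/K$, the coordinates are independent a posteriori. The likelihood ratio of $\beta_j=2$ to $\beta_j=0$ has second moment $e^{4K}$ under the latter. Hence each posterior mean has second moment at most $4\pi^2e^{4K}/(1-\pi)$, while $E\beta_j^2=4\pi$.

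Choose a constant $\pi\le\ell\tau^2/8$ so small that each coordinate has Bayes risk at least $2\pi$. Then $E|\gamma|_0\le s/8$, and the difference in (S7) is at least $\pi\sum_{\mathcal J}f_j^2$.

*Enforcing sparsity.* Let $\Pi'$ be $\Pi$ conditioned on $|\gamma|_0\le s$. This event has probability tending to one, by Chebyshev's inequality.

Project the Bayes estimator for $\Pi'$ onto the ball of radius $2\sqrt T$ around $Bz$. With probability tending to one the ball contains $B\beta$, and then the projection does not increase the loss. In all cases the loss is at most $(2\sqrt T+\|B(z-\beta)\|)^2$, which has second moment $O(T^2)$. By Cauchy–Schwarz, $r(\Pi)\le r(\Pi')+o(T)$.

Since $\sum_j\gamma_jf_j^2\le T$, its expectation also changes by $o(T)$. Lemma S1, (4.1) and (S7) now give $\liminf\mathcal O(s)\ge c_0$ along the subsequence. ∎

### S6 Proof of Theorem 5.1

**Part (a).** The upper bound is (S6) with $F=\Delta$. For $V<7$ the lower bound follows from Theorem 4.2, so let $V\ge7$.

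We work in the original units, where $\Delta=(V-1)T=\sum_j\|w_j\|^2$, and put $a=\alpha/\sqrt V$. The rescaled full least-squares estimate of $\alpha$ and the vector $X^\top y$ are independent and sufficient. They have the laws
$$
Z_0\sim N(a,I_T),\qquad Z_j\sim N(t_j+\beta_j,1),\qquad t_j=w_j^\top a .
$$
Draw $a\sim N(0,I_T)$. We choose the $\beta_j$, independently given $a$, to hide $t_j$ by matching moments. This technique goes back to Lepski et al. (1999), and Kotekal and Gao (2024) use a Fourier analogue.

*The prior.* Let $q=\lceil C\log V\rceil$, $\bar t_j=\|w_j\|\sqrt{2\log V}$ and $\pi_j=4q^2\bar t_j$. If $\pi_j>1/2$, set $\beta_j=-t_j$, so that $Z_j$ carries no information on $a$.

Otherwise $\bar t_j\le1/8$. Let $\omega$ be the arcsine law on $[-1,1]$ and $P_k$ the Chebyshev polynomials. When $t_j=t\in[-\bar t_j,\bar t_j]$, give $t+\beta_j$ the law
$$
\mu_t(dx)=(1-\pi_j)\delta_t(dx)+\Big[\pi_j-2(1-\pi_j)\sum_{k=1}^q\{P_k(t)-P_k(0)\}P_k(x)\Big]\omega(dx),
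$$
where $\delta_t$ is a point mass. The bracket is non-negative, because $|P_k|\le1$ and $|P_k'(t)|\le2k$ on this range. By orthogonality, $\mu_t$ is a probability measure with $\int P_k\,d\mu_t=(1-\pi_j)P_k(0)$ for $1\le k\le q$. Thus its first $q$ moments do not depend on $t$. For $|t|>\bar t_j$, keep the law of $\beta_j$ used at the nearest endpoint.

*Fisher information.* The density of $Z_j$ is continuous and piecewise smooth in $t$. For $|t|<\bar t_j$ it is at least $\varphi(\cdot-t)/2$. The functional $\partial_t\mu_t$ annihilates polynomials of degree at most $q$. Its value on $(x-t)^l$ for $l>q$ is at most $4q^22^l$ in absolute value. The Hermite expansion of $\varphi(\cdot-x)/\varphi(\cdot-t)$ therefore bounds the information about $t$ by
$$
32q^4\sum_{l>q}4^l/l!\le1/V,
$$
for $C$ large enough.

For $|t|>\bar t_j$, the family is a location family of Gaussian convolutions, and has information at most one. This event has probability at most $1/V$.

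The score $S$ in $a$ of the joint density of $a$ and the data thus satisfies
$$
E\|S\|^2\le2T+\frac2V\sum_j\|w_j\|^2\le4T,\qquad E\langle a,S\rangle=-T,\qquad E(S\mid\text{data})=0 .
$$
By Cauchy–Schwarz, the Bayes risk for $a$ is at least $T/4$. The integrated excess risk for $\alpha$ is therefore at least $(V/4-1)T\ge\Delta/8$.

*The amount of confounding.* We have $P(\beta_j\ne0)\le\min(1,2\pi_j)$. By (5.1),
$$
E\kappa(\gamma)\le\frac1{(V-1)T}\sum_j\big(2\pi_j\|w_j\|+\|w_j\|^2\big)\le C\log^{5/2}V .
$$
Use this prior with probability $\kappa_0/(C\log^{5/2}V)$. Otherwise use the prior of Lemma S1 with $\beta=0$, and let $\epsilon\to0$. Concavity of the Bayes risk gives the lower bound.

**Part (b).** Return to the units of Section 2.1. For a scalar rule $\eta$, let $b(\theta)$, $v(\theta)$ and $R(\theta)=b(\theta)^2+v(\theta)$ be its bias, variance and risk under $N(\theta,1)$. Put $\bar R=\sup_\theta R(\theta)$. The minimax theorem for sparse priors (Johnstone, 2019, Chapters 4 and 8) states that
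$$
M(\epsilon)=\inf_\eta\{(1-\epsilon)R(0)+\epsilon\bar R\}.
$$
By symmetrization and comparison with $\eta(z)=z$, we may take $\eta$ odd, with $R(0)\le1$ and $\bar R<\infty$.

The function $b$ is smooth and bounded. So there is a sequence along which $|b|\to\sup|b|$ and $b'\to0$. The information inequality $v\ge(1+b')^2$ then gives $\sup b^2\le\bar R-1\le\bar R-R(0)$. It follows that
$$
b(\theta)^2+f^2\{v(\theta)-R(0)\}\le\bar R-R(0)\qquad\text{for all }f^2\in[0,1],
$$
since the left side is linear in $f^2$ and the inequality holds at both endpoints.

Add independent $N(0,I-\Gamma)$ noise to $z$, and apply $\eta$ to each coordinate. As $b(0)=0$, $\|B\|=1$ and $F=T$,
$$
\mathcal E\le\sum_jb(\beta_j)^2+\sum_jf_j^2v(\beta_j)\le TR(0)+|\gamma|_0\{\bar R-R(0)\}.
$$
Optimizing over $\eta$ proves $\mathcal R_0(s)\le M(s/T)$.

When $D^\top X\propto[I_T,0]$, we have $B=[I_T,0]$, and $z_1,\dots,z_T$ are independent with unit variance. Independent, nearly least favourable priors on these coordinates, together with Lemma S1, give the reverse inequality. ∎

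### S7 Proof of Proposition 5.2

Let $\mathcal S$ index the $m$ copies of the first Hadamard column. Take $\beta=\mu1_{\mathcal S}$, with $\mu\to0$ and $m\mu^2/T\to\infty$. Then $\kappa(\gamma)=\sqrt m/T\to0$.

Consider a symmetric rule with finite risk. Changing the sign of any coordinate outside $\mathcal S$ preserves the law of $\hat\beta$. Let $v$ be the common second moment of these coordinates, and let $a$ be the common mean of the coordinates in $\mathcal S$. Averaging over the signs and applying Jensen's inequality gives
$$
\mathcal E\ge m(a-\mu)^2+(T-1)v .
$$

Fix $k\notin\mathcal S$, and consider the mixture obtained by swapping $k$ with a uniformly chosen element of $\mathcal S$. Its $\chi^2$ divergence from $N(\beta,I)$ is
$$
\chi=(1-1/m)e^{\mu^2}+e^{2\mu^2}/m-1=(1+o(1))\mu^2 .
$$
The mean of $\hat\beta_k$ is $a$ under the mixture and zero under $\beta$. By Cauchy–Schwarz, $a$ is well defined and $a^2\le v\chi$. Minimizing over $a$,
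$$
\mathcal E\ge\frac{\mu^2}{1/m+\chi/(T-1)}=(1-o(1))T .
$$
Since $\Delta=T$, this proves the claim. ∎
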